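# Angular depth from convex bodies, and robust classification of projected log-concave directional data

Claude

*Autonomous unpublished manuscript*

## Abstract

An angular depth with convex central regions must be constant on a hemisphere, which limits its use in classification. We impose convexity in a different place. To a distribution on the unit sphere of $\mathbb R^d$ we attach a convex body of fixed volume that maximizes the expected logarithm of its radial function, and we use the $d$-th power of that function as a depth. The construction has no tuning parameter. We prove that the maximizers form a non-empty bounded set exactly under Tyler's subspace condition. Under that condition the construction is linearly equivariant, its sample version solves a convex program, and the depth can be constant on an open set only if the distribution is uniform there. At absolutely continuous distributions the body is unique and weakly continuous. For projected log-concave classes, the resulting classifier is uniformly Bayes consistent, with a finite-sample bound that allows adversarial contamination. Its rate is minimax on the circle, and within a factor $\sqrt{\log n}$ of minimax on $\mathbb S^2$. A monotone modification satisfies the standard depth conditions other than quasi-concavity (non-rigidity for $d\ge3$), and remains Bayes consistent when the classes are also unimodal.

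**Keywords** Angular depth · Directional data · Convex bodies · Shape constraints · Supervised classification

**Mathematics Subject Classification** 62H11 · 62H30 · 62G07 · 52A40

## 1 Introduction: classification on the whole sphere

A DD-classifier labels a direction using only its depths with respect to (w.r.t.) the competing classes. Nagy et al. (2024) asked which angular depth should be used for this purpose. They formulated seven conditions and found two obstacles. Three of the conditions together force the depth of every antipodally symmetric distribution to be constant. Convexity of the central regions forces the depth of *every* distribution to be constant on a hemisphere.

Among the depths they examined, those that decrease away from the median either have only circular contours or suffer from the second obstacle. The latter is the case of the angular halfspace depth; see also Nagy and Laketa (2024). This leaves a gap for data that lack rotational symmetry and spread over the whole sphere. Local depths (Gismondi et al. 2026) offer more flexibility, at the price of a locality parameter.

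In $\mathbb R^d$, flexibility without tuning is provided by the log-concave maximum likelihood estimator (Cule et al. 2010; Chen and Samworth 2013). Its population version was developed by Dümbgen et al. (2011), and its rates by Kim and Samworth (2016) and Kur et al. (2019). Extensions cover $s$-concave densities (Koenker and Mizera 2010; Seregin and Wellner 2010; Han 2021) and certain non-positively curved spaces (Takazawa and Sei 2025). A literal transfer to the sphere fails, since a finite function that is concave along all great circles is constant. Moreover, the log-concave estimator reproduces the sample mean, so a single outlier can ruin it.

We start instead from Tyler's (1987) estimator, which fits a centered ellipsoid to a set of directions, and replace the ellipsoid by an arbitrary convex body containing the origin. Our main finding is that this infinite-dimensional problem keeps the existence condition and the contamination threshold $1/d$ of Tyler's estimator (Kent and Tyler 1988; Dümbgen and Tyler 2005), while attaining the rates of log-concave estimation. We obtain a likelihood depth in the sense of Fraiman and Meloche (1999) that avoids both obstacles above.

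The geometric inputs are a theorem of Ball (1988) and the dual logarithmic Brunn–Minkowski inequality of Saroglou (2016). For the latter we prove an equality statement that yields uniqueness. Bodies have been fitted to Euclidean data by other criteria in Xu and Samworth (2021) and Leong et al. (2022). We are not aware of an earlier treatment of the present estimator on the sphere.

Section 2 introduces the model and shows which depth conditions conflict with Bayes optimality in it. Section 3 constructs the depth and gives its properties, Sect. 4 treats classification, and Sect. 5 lists limitations. All proofs are in the Appendix.

### 1.1 Notations

Let $d\ge2$. We write $B$ for the closed unit ball of $\mathbb R^d$, and $\sigma$ for the uniform distribution on $\mathbb S^{d-1}$. Densities on the sphere are taken w.r.t. $\sigma$. The volume $|K|$ is normalized so that $|B|=1$. The set $\mathcal P(\mathbb S^{d-1})$ of Borel probability measures carries the weak topology. We put

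$$h^2(f,g)=\int(\sqrt f-\sqrt g)^2\,d\sigma,\qquad TV(P,Q)=\sup_A|P(A)-Q(A)|.$$

Positive constants $c,C$ depend only on $d$ and may change from line to line. Expectations are outer expectations where needed.

## 2 Projected log-concave distributions and desirable properties of depths

### 2.1 The model

Let $\mathcal K$ be the family of compact convex sets $K\subset\mathbb R^d$ with $0\in K$ and $|K|=1$. The origin may lie on the boundary. Define the radial function and the associated density by

$$\rho_K(x)=\max\{t\ge0: tx\in K\},\qquad f_K=\rho_K^d .$$

By polar coordinates, $f_K$ is the density of $Y/\|Y\|$ for $Y$ uniform in $K$, and $\int|f_K-f_{K'}|\,d\sigma=|K\triangle K'|$.

An upper semi-continuous density $f$ is of the form $f_K$ exactly when the gauge $y\mapsto\|y\|f(y/\|y\|)^{-1/d}$ is convex. Where $u=f^{-1/d}$ is finite and $C^2$, local convexity of the gauge means

$$\nabla^2u+uI\succeq0,\tag{1}$$

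with $\nabla^2$ the spherical Hessian. The next result is essentially due to Ball (1988).

**Theorem 1** A distribution on $\mathbb S^{d-1}$ has a density $f_K$, $K\in\mathcal K$, if and only if it is the law of $Z/\|Z\|$ for some $Z$ with a log-concave density on $\mathbb R^d$. The model also contains the law of $(V,1)/\|(V,1)\|$ for every $V$ with a log-concave density on $\mathbb R^{d-1}$.

We call these distributions *projected log-concave*. They include all projected normal laws, with arbitrary mean and non-singular covariance. By (1), they also include all densities in a $C^2$-neighborhood of the uniform one.

We say that $f_K$ is *unimodal* if it has a unique maximizer $\mu$ and is non-increasing along each meridian from $\mu$ to $-\mu$.

**Example 1** (a) For $K=B+e_d/2$ we have $\rho_K(x)=(x_d+\sqrt{3+x_d^2})/2$, which is strictly increasing in $x_d$.

(b) For $K$ proportional to $\{4y_1^2+y_2^2+\dots+y_{d-1}^2+(y_d-1)^2\le1\}$, the function $\rho_K(x)$ is proportional to $\max\{x_d,0\}/(1+3x_1^2)$.

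Both densities are unimodal. For $d\ge3$, the second has contours that are not circular.

**Example 2** For the von Mises–Fisher density with concentration $\kappa$, put $a=\kappa/d$ and $t=\langle x,\mu\rangle$. The matrix in (1) is $u\{(1+at)I+a^2\nabla t\otimes\nabla t\}$. The density therefore belongs to the model if and only if $\kappa\le d$. Its normalized restriction to $\{t\ge0\}$ always does. On $\mathbb S^2$, its total variation distance from the model is thus at most $1/(1+e^\kappa)$.

### 2.2 Depth conditions and Bayes optimality

The conditions of Nagy et al. (2024) on an angular depth $aD(x;P)$ are:

- (D₁) invariance under orthogonal maps applied to both $x$ and $P$;
- (D₂) if $P$ is rotationally symmetric around $\nu$, then one of $\pm\nu$ maximizes the depth;
- (D₃) the depth is non-increasing along shortest arcs leaving any maximizer;
- (D₄) the antipode of any maximizer is a minimizer;
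- (D₅) upper semi-continuity in $x$;
- (D₆) all central regions $\{x:aD(x;P)\ge\alpha\}$ are spherical convex;
- (D₇) some central region of some $P$ is not a spherical cap.

Call $aD$ *Bayes optimal at* $f$ if, for all prior probabilities, some measurable rule based on $(aD(x;f\sigma),aD(x;\sigma))$ attains the Bayes risk for $f\sigma$ against $\sigma$. This is a modest requirement, since the second class is only uniform noise.

**Theorem 2** Let $aD$ satisfy (D₁).

(i) Under (D₄) and (D₅), $aD$ fails to be Bayes optimal at some $f_K$.

(ii) Under (D₆), it fails at some unimodal $f_K$.

(iii) If $d\ge3$ and (D₇) is violated, it fails at some unimodal $f_K$.

Two goals are left open by this result. One is optimality on the whole model, without (D₄). The other is optimality on its unimodal part, with all conditions except (D₆). We achieve both, as summarized in Table 1.

**Table 1** Properties of angular depths for $d\ge3$. Conditions (D₁)–(D₇) in the first two rows are from Nagy et al. (2024)

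| Depth | D₁ | D₂ | D₃ | D₄ | D₅ | D₆ | D₇ | Optimal at all unimodal $f_K$ | Optimal at all $f_K$ |
|---|---|---|---|---|---|---|---|---|---|
| Cosine distance | ✓ | ✓ | ✓ | ✓ | ✓ | × | × | × | × |
| Angular halfspace | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | × | × |
| Radial (Sect. 3.1) | ✓ | × | × | × | ✓ | × | ✓ | ✓ | ✓ |
| Monotone radial (Sect. 3.4) | ✓ | ✓ | ✓ | ✓ | ✓ | × | ✓ | ✓ | × |

## 3 The angular radial depth and its properties

### 3.1 Existence and uniqueness

For $P\in\mathcal P(\mathbb S^{d-1})$ let

$$\ell(K;P)=\int\log\rho_K\,dP\in[-\infty,\infty),\qquad \mathcal M(P)=\operatorname*{argmax}_{K\in\mathcal K}\ell(K;P).$$

Call $P$ *stable* if it satisfies Tyler's condition

$$P(L\cap\mathbb S^{d-1})<\frac{\dim L}{d}\quad\text{for all linear subspaces }L\text{ with }0<\dim L<d.$$

Absolutely continuous distributions are stable. So are empirical measures of $n>d$ points of which any $d$ are linearly independent.

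**Theorem 3** (i) The set $\mathcal M(P)$ is non-empty and its members lie in a common ball if and only if $P$ is stable.

(ii) If $P$ is absolutely continuous, then $\mathcal M(P)$ has exactly one member. For $P=f_K\sigma$ that member is $K$.

(iii) For every stable $P$, exactly one $K\in\mathcal M(P)$ minimizes

$$\max_{K'\in\mathcal M(P)}\int\big(1+\log^2(\rho_K/\rho_{K'})\big)^{1/2}dP.\tag{2}$$

(iv) Suppose the empirical measure $P_n$ of $X_1,\dots,X_n$ is stable, and put $T(t)=\operatorname{conv}\{0,e^{t_1}X_1,\dots,e^{t_n}X_n\}$. The function

$$\Phi(t)=\frac1d\log|T(t)|-\frac1n\sum_{i=1}^nt_i$$

is convex on $\mathbb R^n$. The set $\mathcal M(P_n)$ consists of the polytopes $T(t)$, rescaled to unit volume, for which $t$ minimizes $\Phi$.

For stable $P$, let $K_P$ be the body in (iii). For other $P$, put $K_P=B$. The *angular radial depth* is

$$arD(x;P)=\rho_{K_P}(x)^d .$$

It is upper semi-continuous in $x$. If a bounded scale is wanted, one can apply $t\mapsto t/(1+t)$.

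The only role of (2) is to break ties, which do occur. For six equally spaced points of $\mathbb S^1$, symmetry and convexity show that $t=0$ minimizes $\Phi$. The vector $(s,-s,s,-s,s,-s)$ gives the same value for small $s$. Part (ii) therefore cannot be obtained from strict convexity.

### 3.2 Equivariance, continuity and absence of spurious plateaus

Every non-singular linear map acts on the sphere as $\varphi_A(x)=Ax/\|Ax\|$ for some $A$ with $|\det A|=1$. Write $\varphi_AP$ for the image of $P$.

**Theorem 4** (i) If $P$ is stable and $|\det A|=1$, then $K_{\varphi_AP}=AK_P$, and

$$arD(\varphi_A(x);\varphi_AP)=\|Ax\|^d\,arD(x;P).$$

(ii) If $Q_m\to P$ weakly and $P$ is absolutely continuous, then $K_{Q_m}\to K_P$ in the Hausdorff metric, and $arD(\cdot;Q_m)\to arD(\cdot;P)$ in $L^1(\sigma)$. The convergence is uniform if $P$ is not concentrated on a closed hemisphere.

(iii) If $P$ is absolutely continuous and $\varepsilon<1/d$, then the mixtures $(1-\varepsilon)P+\varepsilon Q$ are stable, and their depths are bounded uniformly in $x$ and $Q$. For $\varepsilon=1/d$ and $Q$ a point mass, the mixture is not stable.

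(iv) If $P$ is stable and $arD(\cdot;P)$ is constant on an open set $U$, then $P$ coincides on $U$ with a multiple of $\sigma$.

Part (iv) needs no model assumption, and it removes both obstacles of Sect. 1. In particular, $\sigma$ is the only stable distribution with constant depth.

### 3.3 Accuracy under contamination

Put $\omega(\varepsilon)=\varepsilon\log(e/\varepsilon)$ for $0<\varepsilon\le1$, $\omega(0)=0$, and

$$r_n=\begin{cases}n^{-4/5}&d=2,\\ n^{-2/d}\log n&d=3,4,\\ n^{-2/d}&d\ge5.\end{cases}$$

**Theorem 5** Let $K\in\mathcal K$, and let $P_n$ be the empirical measure of $n>d$ independent observations from $f_K$. There is a random variable $W$ with $\mathrm EW\le Cr_n$ such that, almost surely,

$$h^2\big(arD(\cdot;Q),f_K\big)\le W+C\,\omega\big(TV(Q,P_n)\big)\quad\text{for all }Q\in\mathcal P(\mathbb S^{d-1}).\tag{3}$$

Conversely, every density estimator based on the uncontaminated sample has squared Hellinger risk, maximized over $\mathcal K$, at least $cn^{-4/5}$ for $d=2$ and at least $cn^{-2/d}$ for $d\ge3$.

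The constants do not depend on the concentration, eccentricity or smoothness of $f_K$. Since (3) holds for all $Q$ at once, the contamination may be chosen after seeing the data, and its amount need not be known.

The contamination term is optimal up to its logarithm. Indeed, take uniform distributions on two nested caps inside a hemisphere, with ratio of areas $1-\varepsilon$. Both are in the model, and they have $TV=\varepsilon$ and $h^2\ge\varepsilon$.

### 3.4 A monotone version

Centered spheroids show that $arD$ violates (D₂)–(D₄). These conditions can be restored.

Let $f=arD(\cdot;P)$, let $M$ be the compact set of its maximizers, and let $m$ be the point of $\operatorname{conv}M$ nearest to the origin. If $m=0$, put $arD^{\downarrow}(\cdot;P)\equiv1$. Otherwise let $\mu=m/\|m\|$ and

$$arD^{\downarrow}(x;P)=\begin{cases}\max\{f(y):y\in[x,-\mu]\}&x\ne\mu,\\ \max f+\operatorname{diam}M&x=\mu,\end{cases}$$

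where $[x,-\mu]$ is the shortest arc from $x$ to $-\mu$.

**Theorem 6** The depth $arD^{\downarrow}$ satisfies (D₁)–(D₅) on all of $\mathcal P(\mathbb S^{d-1})$, and (D₇) if $d\ge3$. If $f_K$ is unimodal, then $arD^{\downarrow}(\cdot;f_K\sigma)=f_K$, and $arD^{\downarrow}(\cdot;Q_j)\to f_K$ in $L^1(\sigma)$ whenever $Q_j\to f_K\sigma$ weakly.

## 4 Supervised classification using the radial depth

Consider classes $P_1,\dots,P_G$ with known priors $\pi_i$. Let $\hat P_i$ be the empirical measure of a training sample of size $n>d$ from $P_i$. We use the rule

$$\operatorname{class}(x)=\operatorname*{argmax}_i\ \pi_i\,arD(x;\hat P_i),\tag{4}$$

with ties going to the smallest index. For two classes, this is a straight line through the origin of the DD-plot. The factor $\|Ax\|^d$ in Theorem 4(i) is common to all classes. For stable training samples, rule (4) is therefore invariant under all the maps $\varphi_A$.

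The *excess risk* of a classifier is its misclassification probability minus the Bayes risk.

**Theorem 7** (i) Suppose each $P_i$ is within total variation distance $\varepsilon\in[0,1]$ of a projected log-concave distribution. Then the expected excess risk of (4) is at most

$$C\big(r_n+\omega(\varepsilon)\big)^{1/2}.$$

This remains true if an adversary replaces up to $\varepsilon n$ points of each training sample.

(ii) For two classes with equal priors, every classifier has expected excess risk at least $cn^{-2/(d+3)}$ for some pair of projected log-concave classes.

(iii) If all classes have unimodal densities $f_{K_i}$, then the excess risk of (4), with $arD^{\downarrow}$ in place of $arD$, tends to zero almost surely.

On the circle, (4) thus attains the minimax rate $n^{-2/5}$ over the model. On $\mathbb S^2$ it attains $n^{-1/3}\sqrt{\log n}$, against a lower bound of order $n^{-1/3}$.

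## 5 Final remarks

Convexity of the central regions forces a flat hemisphere. Convexity of a single body in $\mathbb R^d$ does not, and it still regularizes enough to make tuning unnecessary.

Several limitations remain. For $d\ge4$ the density rates in Theorem 5 match (up to a logarithm for $d=4$), but the classification bounds in Theorem 7 do not. For the monotone depth we prove consistency without a rate. Some common parametric laws are covered only through the misspecification term, as Example 2 shows. Finally, evaluating $\Phi$ requires the volume of a polytope, and we have not studied numerical performance.

## Appendix A: Geometric means and compactness of convex bodies

### A.1. Volume of geometric means

Let $K_0,K_1$ be compact convex sets containing $0$, with radial functions $\rho_0,\rho_1$. For $0<s<1$ put $r=\rho_0^{1-s}\rho_1^s$. Let $K_s$ be the closed convex hull of $0$ and the points $r(x)x$, $x\in\mathbb S^{d-1}$. Its radial function satisfies $\rho_s\ge r$.

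The first lemma is the inequality of Saroglou (2016, Sect. 6). We prove it because we allow the origin on the boundary, and because we reuse the construction.

**Lemma 1** $|K_s|\le|K_0|^{1-s}|K_1|^s$.

*Proof* Assume $|K_s|>0$. Take a dense sequence in $\{r(x)x:r(x)>0\}$, and let $T_m$ be the convex hull of $0$ and its first $m$ terms. Then $|T_m|\to|K_s|$.

For large $m$, triangulate the facets of $T_m$ that do not contain $0$, without adding vertices. This tiles $T_m$ by simplices

$$\Delta=\operatorname{conv}\{0,r(x_1)x_1,\dots,r(x_d)x_d\}$$

whose cones have disjoint interiors. For $j=0,1$, the simplex $\Delta^j=\operatorname{conv}\{0,\rho_j(x_1)x_1,\dots,\rho_j(x_d)x_d\}$ lies in $K_j$ and spans the same cone as $\Delta$. Hence $\sum_\Delta|\Delta^j|\le|K_j|$.

Multilinearity of the determinant gives $|\Delta|=|\Delta^0|^{1-s}|\Delta^1|^s$. Sum over $\Delta$, apply Hölder's inequality, and let $m\to\infty$. ∎

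**Lemma 2** Suppose $|K_0|=|K_1|=|K_{1/2}|=1$. Then $\rho_0=\rho_1$ $\sigma$-almost everywhere on $\Lambda=\{\rho_{1/2}^2=\rho_0\rho_1>0\}$.

*Proof* Use the preceding construction with $s=1/2$, and let $T_m^j=\bigcup_\Delta\Delta^j\subset K_j$. For a direction $x$ interior to the cone of $\Delta$, put

$$a_i=\big(\rho_1(x_i)/\rho_0(x_i)\big)^{1/2},\qquad b=a_1\cdots a_d .$$

Let $\lambda_1,\dots,\lambda_d$ be the barycentric coordinates of $\rho_{T_m}(x)x$ in the outer facet of $\Delta$. All these quantities are functions of $x$ and $m$. We have $|\Delta^1|=b|\Delta|$, $|\Delta^0|=|\Delta|/b$, and

$$\frac{\rho_{T_m}(x)}{\rho_{T_m^0}(x)}=\sum_i\lambda_ia_i,\qquad\frac{\rho_{T_m}(x)}{\rho_{T_m^1}(x)}=\sum_i\frac{\lambda_i}{a_i}.\tag{5}$$

Let $\nu=\rho_{1/2}^d\sigma$ and $\nu_m=\rho_{T_m}^d\sigma$. Then $\nu_m\le\nu$, and the total mass of $\nu_m$ tends to one. Moreover,

$$0\le\int(b+b^{-1}-2)\,d\nu_m=|T_m^0|+|T_m^1|-2|T_m|\le2-2|T_m|\to0 .$$

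Thus $b\to1$ in $\nu$-probability, and $|T_m^j|\to1$. By the inclusions $T_m^j\subset K_j$ and $T_m\subset K_{1/2}$, also $\rho_{T_m^j}\to\rho_j$ and $\rho_{T_m}\to\rho_{1/2}$ in $\nu$-probability.

On $\Lambda$ put $a=(\rho_1/\rho_0)^{1/2}$. The two sums in (5) tend to $a$ and $1/a$ there, so

$$\sum_i\lambda_i\Big(\frac{a_i}a+\frac a{a_i}-2\Big)\to0\quad\text{in }\nu\text{-measure on }\Lambda .$$

Each summand is non-negative. Under the normalized $\nu_m$, the vector $(\lambda_i)$ is uniform on the standard simplex, so $1/\min_i\lambda_i$ is bounded in probability. Consequently $a_i\to a$ for every $i$, and $b\to a^d$, in $\nu$-measure on $\Lambda$. Hence $a=1$ $\nu$-almost everywhere on $\Lambda$, where $\nu$ and $\sigma$ are equivalent. ∎

### A.2. Compactness

Every $K\in\mathcal K$ satisfies

$$K\subset CE\quad\text{for a centered ellipsoid }E\text{ with }|E|=1.\tag{6}$$

Indeed, choose a matrix $A$ with columns in $K$ and maximal $|\det A|$. Cramer's rule gives $K\subset A[-1,1]^d\subset\sqrt d\,AB$. Also $|\det A|\le C$, because $K$ contains the simplex spanned by $0$ and the columns.

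The next lemma uses (6) to reduce compactness to the classical argument for Tyler's estimator.

**Lemma 3** Let $\mathcal C$ be a weakly compact set of stable distributions. There are a neighborhood $\mathcal N$ of $\mathcal C$ and $R<\infty$ such that each $Q\in\mathcal N$ is stable, and each $K\in\mathcal K$ with $\ell(K;Q)\ge0$ lies in $RB$.

*Proof* There are $\eta\in(0,1)$ and $\mathcal N$ such that

$$Q\{x:\operatorname{dist}(x,L)\le\eta\}\le\frac{\dim L}d-\eta\tag{7}$$

for all $Q\in\mathcal N$ and all subspaces with $0<\dim L<d$. Otherwise we could find $Q_m\to P\in\mathcal C$ and $L_m\to L$ of a fixed dimension $k$ that violate (7) with $\eta=1/m$. By the portmanteau theorem, every closed $\delta$-neighborhood of $L$ would have $P$-mass at least $k/d$. This contradicts stability.

Let $E$ be as in (6), with semi-axes $a_1\ge\dots\ge a_d$ of product one. Let $L_k$ be the span of the first $k$ axes, and let $j(x)\ge1$ be the least $k$ with $\operatorname{dist}(x,L_k)\le\eta$. Then

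$$1/\rho_E(x)\ge\operatorname{dist}(x,L_{j(x)-1})/a_{j(x)}>\eta/a_{j(x)} .$$

By summation by parts and (7),

$$\int\log a_{j(x)}\,dQ=\log a_d+\sum_{k<d}Q\{j\le k\}\log\frac{a_k}{a_{k+1}}\le-\eta\log\frac{a_1}{a_d}\le-\eta\log a_1 .$$

Hence $\ell(K;Q)\le\log(C/\eta)-\eta\log a_1$. If the left side is non-negative, then $a_1$ is bounded, and so is $K$. ∎

**Lemma 4** Let $K_m\to K$ in $\mathcal K$ and $Q_m\to P$ weakly. Then $\limsup\ell(K_m;Q_m)\le\ell(K;P)$. If $K_m\in\mathcal M(Q_m)$ for all $m$, then $K\in\mathcal M(P)$.

*Proof* For $\delta>0$, the radial function of $K+\delta B$ is continuous and positive, and $K_m\subset K+\delta B$ eventually. So the upper limit is at most $\ell(K+\delta B;P)$, which decreases to $\ell(K;P)$ as $\delta\downarrow0$.

For the second claim, take $K'\in\mathcal K$ and compare $K_m$ with $K'+\delta B$ rescaled to unit volume. This gives $\liminf\ell(K_m;Q_m)\ge\ell(K';P)-d^{-1}\log|K'+\delta B|$. Let $\delta\downarrow0$. ∎

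We also use the elementary fact that

$$K_m\to K,\ x_m\to x\quad\Longrightarrow\quad\limsup\rho_{K_m}(x_m)\le\rho_K(x).\tag{8}$$

## Appendix B: Proofs of theoretical results

### B.1. Proof of Theorem 1

The uniform distribution on $K$ is log-concave, which gives one implication.

Conversely, let $Z$ have an upper semi-continuous log-concave density $p$. The density of $Z/\|Z\|$ is proportional to $J_p(x)=\int_0^\infty t^{d-1}p(tx)\,dt$. Ball's theorem states that $J_p^{-1/d}$ is convex on $\mathbb R^d$ for integrable log-concave $p$ with $p(0)>0$ (Brazitikos et al. 2014, Sect. 2.5). In general, apply it to the positive, integrable, log-concave functions $p_m(z)=\sup_yp(y)e^{-m\|z-y\|}$, which decrease to $p$. The limit $J_p^{-1/d}$ is convex and lower semi-continuous. A suitable sublevel set is closed, convex and of unit volume, hence compact, and it is the required body.

If $V$ has a log-concave density $p$, then $p^{-1/d}$ is convex. So is its perspective $(y,t)\mapsto t\,p(y/t)^{-1/d}$ on $\{t>0\}$. The closure of a suitable sublevel set of the perspective is the required body. ∎

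### B.2. Proof of Theorem 2

By (D₁), $aD(\cdot;\sigma)$ is constant, so any rule is a function of $aD(\cdot;f\sigma)$ alone. A Bayes rule must choose the first class almost everywhere on $\{f>t\}$ and the second almost everywhere on $\{f<t\}$. Here $t>0$ is the ratio of the priors, which we may choose.

(i) Let $K\ne B$ be a centered ellipsoid. The depth is constant by Nagy et al. (2024, Theorem 1), but $f_K$ is not.

(ii) Take Example 1(a). The depth is constant on an open hemisphere by Nagy et al. (2024, Theorem 3). Choose $t$ strictly between two values of the continuous function $f_K$ on that hemisphere.

(iii) Take Example 1(b). Each central region is a cap invariant under sign changes of $x_1,\dots,x_{d-1}$. Unless it is empty or the whole sphere, it is centered at $\pm e_d$. The depth is thus a function of $x_d$. Choose $t$ strictly between the values of $f_K$ at two points with the same $x_d\in(0,1)$. By continuity, each nearby parallel meets both $\{f_K>t\}$ and $\{f_K<t\}$ in a non-empty relatively open set. By Fubini's theorem, no function of $x_d$ is a Bayes rule. ∎

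### B.3. Proof of Theorem 3

*Part (i).* Let $P$ be stable. Since $\ell(B;P)=0$, Lemma 3 confines the maximization to bodies in a fixed ball. Blaschke's selection theorem, continuity of volume and Lemma 4 show that $\mathcal M(P)$ is non-empty and compact.

Conversely, suppose $P(L\cap\mathbb S^{d-1})\ge k/d$ with $0<k=\dim L<d$, and let $K\in\mathcal M(P)$. As $\ell(K;P)\ge0$, we have $K\cap L\ne\{0\}$. Put $K^t=\operatorname{conv}(K\cup e^t(K\cap L))$ for $t>0$. Then $|K^\tau|=O(e^{k\tau})$ as $\tau\to\infty$.

The geometric mean of $K$ and $K^\tau$ with $s=t/\tau$ contains $K^t$. Lemma 1 gives $|K^t|\le|K^\tau|^{t/\tau}$, and letting $\tau\to\infty$ yields $|K^t|\le e^{kt}$. After rescaling to unit volume, $K^t$ therefore has objective value at least

$$\ell(K;P)+tP(L\cap\mathbb S^{d-1})-kt/d\ge\ell(K;P).$$

It is thus a maximizer, and it contains $e^{t(1-k/d)}(K\cap L)$. So $\mathcal M(P)$, if non-empty, is unbounded.

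*Structure of $\mathcal M(P)$.* Let $P$ be stable and $K_0,K_1\in\mathcal M(P)$. The set $K_s$ has $\ell(K_s;P)\ge\ell(K_0;P)$. It has interior points, because $\rho_s>0$ $P$-almost everywhere and $P$ is not carried by a hyperplane. Its volume is at most one by Lemma 1. Since rescaling cannot improve on the maximum,

$$K_s\in\mathcal M(P),\qquad\log\rho_s=(1-s)\log\rho_0+s\log\rho_1\quad P\text{-a.e.}\tag{9}$$

If $\rho_0=\rho_1$ $P$-almost everywhere, the same rescaling argument gives $|K_0\cap K_1|=1$. Hence

$$\rho_0=\rho_1\ \ P\text{-a.e.}\quad\Longrightarrow\quad K_0=K_1.\tag{10}$$

*Part (ii).* By (9), the set $\Lambda$ in Lemma 2 has $P$-measure one. If $P\ll\sigma$, Lemma 2 and (10) give uniqueness. For $P=f_K\sigma$, the body $K$ is a maximizer because the Kullback–Leibler divergence is non-negative.

*Part (iii).* Put $u_K=\log\rho_K\in L^1(P)$ for $K\in\mathcal M(P)$. If $K_m\to K$ in $\mathcal M(P)$, then $\int(u_{K_m}-u_K)_+\,dP\to0$ by (8) and dominated convergence, with majorant $\log R-u_K$. Since $\int u_{K_m}\,dP=\int u_K\,dP$, we get $u_{K_m}\to u_K$ in $L^1(P)$.

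By (9) and (10), the map $K\mapsto u_K$ is therefore a bijection onto a compact convex subset of $L^1(P)$. On that set, (2) is continuous. It is also strictly convex, being an attained maximum of strictly convex functions. So it has exactly one minimizer.

*Part (iv).* The polytope $T((1-s)t+st')$ lies in the geometric mean of $T(t)$ and $T(t')$, so $\Phi$ is convex by Lemma 1.

The rescaled $T(t)$ has objective value at least $-\Phi(t)$. Conversely, for $K\in\mathcal M(P_n)$ and $t_i=\log\rho_K(X_i)$ we have $T(t)\subset K$. Then $-\Phi(t)\ge\ell(K;P_n)$, with strict inequality unless $T(t)=K$. These two observations prove the claim. ∎

### B.4. Proof of Theorem 4

(i) We have $\rho_{AK}(\varphi_A(x))=\|Ax\|\rho_K(x)$. Thus $\ell$ changes by a term that does not depend on $K$, while stability and (2) are unchanged.

(ii) By Lemma 3, the $Q_m$ are eventually stable and the $K_{Q_m}$ are uniformly bounded. By Lemma 4 and uniqueness, every limit point of these bodies is $K_P$. Hausdorff convergence of convex bodies implies $|K_{Q_m}\triangle K_P|\to0$.

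If $0$ is a boundary point of $K_P$, then $\rho_{K_P}$ vanishes on an open hemisphere, which must be $P$-null. Otherwise $0$ is interior to $K_P$, and the radial functions converge uniformly.

(iii) Each proper subspace has mass at most $\varepsilon<1/d$ under each mixture. The mixtures form a weakly compact set, so Lemma 3 applies. An atom of mass $1/d$ violates stability.

(iv) Let $f=arD(\cdot;P)$ equal $a$ on $U$. If $a=0$, then $P(U)=0$.

Otherwise, let $\chi$ be smooth and compactly supported in $U$, with $\int\chi\,d\sigma=0$. Inequality (1) is strict for $f$ on $U$, so it holds there for $f+t\chi$ when $|t|$ is small. Outside the cone over the support of $\chi$, the gauge is unchanged. The new gauge has the same domain and is locally convex away from $0$, hence convex on every segment avoiding $0$. On segments through $0$ it is convex by homogeneity and non-negativity.

So $f+t\chi$ belongs to the model. Differentiating $\int\log(f+t\chi)\,dP$ at its maximum $t=0$ gives $\int\chi\,dP=0$. As $\chi$ was arbitrary, $P$ is a multiple of $\sigma$ on $U$. ∎

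### B.5. Proof of Theorem 5

Both $h$ and $TV$ are invariant under $\varphi_A$. By (6) and Theorem 4(i), we may assume $K\subset CB$. Unstable $Q$ will be handled by the trivial bound $h^2\le2$, so they do not affect this reduction. Write $f=f_K$, $P=f\sigma$ and $\varepsilon=TV(Q,P_n)$. We abbreviate $\int g\,dP$ to $Pg$.

**Step 1: localization.** The distributions with density bounded by a given constant form a weakly compact set of stable distributions. By Lemma 3, there are $\beta,R>0$, depending only on $d$, such that every $Q$ within bounded Lipschitz distance $3\beta$ of $P$ is stable and has $K_Q\subset RB$.

A finite net of test functions and Hoeffding's inequality show that $P_n$ is within $\beta$ of $P$, except on an event of probability at most $Ce^{-cn}$. On that event we take $W=2$. If $\varepsilon>\beta$, then (3) is trivial for large $C$. In the remaining cases, $Q$ is stable and

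$$q=arD(\cdot;Q)\in\mathcal Q:=\{f_{K'}:K'\in\mathcal K,\ K'\subset RB\}.$$

**Step 2: removing the contamination.** For $0<\delta\le1$ put $F=\max\{f,\delta^d\}$. We have $|K+\delta B|\le1+C\delta$ and $\rho_{K+\delta B}^d\ge F$. Comparing $K_Q$ with the rescaled $K+\delta B$ gives $Q\log(q/F)\ge-C\delta$. By the arithmetic–geometric mean inequality,

$$Q\log\frac{q+F}{2F}\ge-C\delta .$$

This integrand has oscillation at most $\log(1+R^d\delta^{-d})$. Replacing $Q$ by $P_n$ therefore costs at most $C\varepsilon\log(e/\delta)$. Replacing $F$ by $f\le F$ can then only increase the integrand.

Write $\bar q=(q+f)/2$ and $m_q=\log(\bar q/f)$. Taking $\delta=\varepsilon$, or $\delta\downarrow0$ if $\varepsilon=0$, we obtain

$$P_nm_q\ge-C\omega(\varepsilon).\tag{11}$$

Pointwise, $|\sqrt q-\sqrt f|\le4|\sqrt{\bar q}-\sqrt f|$. In view of (11), it suffices to find $W_0\ge0$ with $\mathrm EW_0\le Cr_n$ such that

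$$h^2(\bar q,f)\le W_0+C\max\{0,-P_nm_q\}\quad\text{for all }q\in\mathcal Q.\tag{12}$$

**Step 3: coordinates.** Project the sphere radially onto the $2d$ faces of $[-1,1]^d$, and identify each face with $I=[-1,1]^{d-1}$. On the face $\{(z,1):z\in I\}$, the measure $f_{K'}\sigma$ has a Lebesgue density $p_{K'}(z)$ equal to a dimensional constant times $\rho_{K'}(z,1)^d$. The other faces are analogous.

For $f_{K'}\in\mathcal Q$, the function $p_{K'}$ is upper semi-continuous and bounded by a constant $C_1$, and $p_{K'}^{-1/d}$ is convex. Hellinger distances and likelihood ratios can be computed in these coordinates.

We use two known entropy bounds.

- **(E₁)** For $d\ge3$, the compact convex subsets of $I$ can be covered by $\exp(C\delta^{-(d-2)/2})$ brackets $\Omega_-\subset\Omega\subset\Omega_+$ such that $\Omega_+\setminus\Omega_-$ has Lebesgue measure at most $\delta$. This is Bronshtein's bound (van der Vaart and Wellner 1996, Corollary 2.7.9). For $d=2$ and $\delta\le1$, $C\delta^{-2}$ brackets suffice.
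- **(E₂)** Uniformly over convex bodies $\Omega\subset I$, the concave functions $\Omega\to[0,1]$ have $L^2$-bracketing entropy at most $CH(\tau)$ at size $\tau$. Here $H(\tau)=\tau^{-1/2}$ for $d=2$, and $H(\tau)=\tau^{-1}\log^{3/2}(e+1/\tau)$ for $d=3$ (Gao and Wellner 2017, Theorems 1.1 and 1.5 in the arXiv version).

**Step 4: proof of (12) for $d\le3$.** We follow the bracketing approach of Kim and Samworth (2016).

Consider the functions $\psi=(1-v)_+$, where $v:I\to[0,\infty]$ is convex and lower semi-continuous. Each $\psi$ is concave on $\Omega=\{v\le1\}$ and zero elsewhere. Bracket $\Omega$ by (E₁) with $\delta=\tau^2$. We may take $\Omega_-$ compact and convex, by intersecting all members of the bracket. Use (E₂) on $\Omega_-$ if it has interior points, and the bracket $[0,1]$ on the rest of $\Omega_+$. This shows that the functions $\psi$ have $L^2$-bracketing entropy at most $CH(\tau)$.

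Now put $v=(p_{K'}/C_1)^{-1/d}\ge1$. The function $\theta(t)=\max\{1-t,1/2\}^{-d/2}-1$ is non-decreasing and Lipschitz on $[0,1]$, and a telescoping sum gives

$$\sqrt{p_{K'}/C_1}=v^{-d/2}=\sum_{j\ge1}2^{-jd/2}\,\theta\big((1-2^{-j}v)_+\big).$$

Bracket the argument of the $j$-th term at size $2^{j/2}\tau$, using the single bracket $[0,1]$ once that size exceeds $2$. The combined brackets have size at most $C\tau$, and their entropy is at most $C\sum_jH(2^{j/2}\tau)\le CH(\tau)$.

Combining the faces, $\mathcal Q$ has Hellinger bracketing entropy at most $CH(\tau)$. The same holds for $\{\bar q:q\in\mathcal Q\}$, since $\sqrt{\bar q}$ is an increasing $1$-Lipschitz function of $\sqrt q$.

Theorem 1 of Wong and Shen (1995) provides absolute constants $c_1,\dots,c_4>0$ with the following property. If the Hellinger bracketing entropy $\bar H$ of a class of densities satisfies

$$\int_{\tau^2/2^8}^{\sqrt2\tau}\bar H^{1/2}(u/c_3)\,du\le c_4\sqrt n\,\tau^2,$$

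then, outside an event of probability at most $4e^{-c_2n\tau^2}$, every member $g$ with $h(g,f)\ge\tau$ has $P_n\log(g/f)\le-c_1\tau^2$.

For our class the integral condition holds for all $\tau\ge\tau_0=(Cr_n)^{1/2}$. Let $\tau_j=2^j\tau_0$, and let $J$ be the least index such that none of the exceptional events for $\tau_j$, $j\ge J$, occurs. A union bound shows that $W_0=\tau_J^2$ has $\mathrm EW_0\le Cr_n$.

If $h(\bar q,f)\ge\tau_J$, choose $j\ge J$ with $\tau_j\le h(\bar q,f)<2\tau_j$. Then $h^2(\bar q,f)\le-(4/c_1)P_nm_q$. This proves (12).

**Step 5: proof of (12) for $d\ge4$.** We reduce to convex sets, as Carpenter et al. (2018) and Kur et al. (2019) do in the log-concave case.

The inequality $\log t\le2(\sqrt t-1)$ gives $Pm_q\le-h^2(\bar q,f)$. It thus suffices to bound $\sup_{q\in\mathcal Q}(P_n-P)m_q$ by a variable with expectation at most $Cr_n$.

On a face, write $p=p_K$. For $q=f_{K'}$ and at points with $p>0$,

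$$m_q+\log2=\int_0^{C_1}\frac{\mathbf 1\{p_{K'}\ge t\}}{t+p}\,dt .$$

The sets $\{p_{K'}\ge t\}$ are compact and convex. For $\Omega\subset I$ put $w_\Omega=t\mathbf 1_\Omega/(t+p)$, extended by zero off the face. Then $0\le w_\Omega\le1$, and $Pw_\Omega$ is at most $t$ times the Lebesgue measure of $\Omega$.

Let $Z_t=\sup_\Omega(P_n-P)w_\Omega$, over compact convex $\Omega$. The supremum is attained at the convex hull of a subset of the sample, so $Z_t$ is jointly measurable in $t$ and the data. The face contributes at most $\int_0^{C_1}Z_t\,dt/t$. For every $t$ we have $\mathrm EZ_t\le Pw_I\le Ct$.

For $nt\ge2$, put $\gamma=(d-2)/2$. Let $\Omega_j$ be the upper bracket of $\Omega$ from (E₁) with $\delta=2^{-j}$, and let $\Omega_0=I$. Then

$$(P_n-P)w_\Omega\le(P_n-P)w_I+\sum_{j=1}^J(P_n-P)(w_{\Omega_j}-w_{\Omega_{j-1}})+t2^{-J}.$$

The $j$-th difference ranges over at most $\exp(C2^{j\gamma})$ functions. Each is bounded by one in absolute value and has second moment at most $Ct2^{-j}$. Bernstein's inequality for a finite maximum gives

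$$\frac{\mathrm EZ_t}t\le2^{-J}+C\sum_{j=1}^J\Big(\frac{2^{j(\gamma-1)/2}}{\sqrt{nt}}+\frac{2^{j\gamma}}{nt}\Big).$$

Choose $2^J$ of order $(nt)^{2/d}$. The right side is then at most $C(nt)^{-2/d}$, with an additional factor $\log n$ if $d=4$. Integrating over $t$, with the trivial bound for $t<2/n$, and summing over the faces gives $Cr_n$. This proves (12), and hence (3).

**Step 6: the lower bound.** Kim and Samworth (2016, Theorem 1) show that, for $n\ge k+1$, the minimax squared Hellinger risk over log-concave densities on $\mathbb R^k$ is at least $cn^{-4/5}$ if $k=1$, and at least $cn^{-2/(k+1)}$ if $k\ge2$.

By Theorem 1, that problem with $k=d-1$ embeds in ours. An estimator on the sphere can be pushed forward by the gnomonic projection $x\mapsto x/x_d$, which does not increase Hellinger distances. ∎

### B.6. Proof of Theorem 6

Condition (D₁) follows from Theorem 4(i) and the invariance of stability. If $P$ is rotationally symmetric around $\nu$, then $m$ is fixed by every orthogonal map fixing $\nu$, so $m$ is a multiple of $\nu$. When $m=0$, conditions (D₂)–(D₅) are trivial.

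Let $m\ne0$. Then $\mu$ is the unique maximizer of $arD^{\downarrow}$. This is clear if $\operatorname{diam}M>0$. If $M=\{\mu\}$, it holds because $f$ attains its maximum over each arc $[x,-\mu]$, $x\ne\mu$, and these arcs miss $\mu$. Condition (D₂) follows.

The arcs shrink as $x$ moves along a meridian towards $-\mu$, and all of them contain $-\mu$. This gives (D₃) and (D₄). They depend continuously on $x\ne\mu$, and $f$ is upper semi-continuous, which gives (D₅) away from $\mu$. At the maximizer $\mu$, (D₅) is automatic.

For unimodal $f_K$, Theorem 3(ii) and the definition give $arD^{\downarrow}(\cdot;f_K\sigma)=f_K$. Example 1(b) then yields (D₇).

Finally, let $Q_j\to f_K\sigma$, so that $K_{Q_j}\to K$. The points of $K_{Q_j}$ farthest from the origin converge to the unique farthest point of $K$. Thus the centers $\mu_j$ exist eventually and tend to the mode $\mu$. By (8), for $x\ne\mu$,

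$$\limsup_j arD^{\downarrow}(x;Q_j)\le\max_{[x,-\mu]}f_K=f_K(x).$$

The depths are uniformly bounded, so $\int(arD^{\downarrow}(\cdot;Q_j)-f_K)_+\,d\sigma\to0$. The integral of the negative part also tends to zero, because eventually $arD^{\downarrow}(\cdot;Q_j)\ge arD(\cdot;Q_j)$, and the latter tends to $f_K$ in $L^1(\sigma)$. ∎

### B.7. Proof of Theorem 7

If the classes have densities $f_i$, then the rule maximizing $\pi_i\hat f_i$ has excess risk at most

$$\sum_i\pi_i\int|\hat f_i-f_i|\,d\sigma.\tag{13}$$

Indeed, if the rule chooses $j$ at a point where the Bayes rule chooses $k\ne j$, then $\pi_kf_k-\pi_jf_j\le\pi_k|f_k-\hat f_k|+\pi_j|f_j-\hat f_j|$ there.

(i) Choose $K_i$ with $TV(P_i,f_{K_i}\sigma)\le\varepsilon$. Couple the $i$-th training sample with a sample from $f_{K_i}$ so that the expected fraction of differing observations is at most $\varepsilon$. After the adversary acts, it is at most $2\varepsilon$. Since $\omega$ is increasing and concave, Theorem 5 and Jensen's inequality give

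$$\mathrm Eh^2\big(arD(\cdot;\hat P_i),f_{K_i}\big)\le C(r_n+\omega(\varepsilon)).$$

Apply (13) and the inequality $\int|f-g|\,d\sigma\le2h(f,g)$. Replacing the test distributions $f_{K_i}\sigma$ by $P_i$ changes the risk of every classifier by at most $\varepsilon$. It therefore changes the excess risk by at most $2\varepsilon\le2\omega(\varepsilon)^{1/2}$.

(ii) We use Assouad's argument with $P_2=\sigma$. Take $N\ge c\delta^{-(d-1)}$ disjoint caps of small radius $\delta$. In normal coordinates at the center of the $j$-th cap put $\chi_j(z)=a\delta^2\chi(z/\delta)$, where $\chi\ne0$ is a fixed smooth odd function supported in the open unit ball.

Then $\int\chi_j\,d\sigma=0$, and the $C^2$-norm of $\chi_j$ is at most $Ca$. For a small $a=a(d)$, criterion (1) shows that all densities $f_\xi=1+\sum_j\xi_j\chi_j$, $\xi\in\{\pm1\}^N$, belong to the model.

Two of them that differ in one sign have $h^2\le C\delta^{d+3}$. For $\delta=cn^{-1/(d+3)}$, the corresponding laws of the training data are thus within total variation distance $1/2$.

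For any fixed rule, the contributions of the $j$-th cap to the excess risk under $\xi_j=1$ and $\xi_j=-1$ add up to $\frac12\int|\chi_j|\,d\sigma\ge c\delta^{d+1}$. Averaging over $\xi$, the expected excess risk is at least $cN\delta^{d+1}\ge c\delta^2$.

(iii) Empirical measures converge weakly almost surely. Apply Theorem 6 and (13). ∎
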